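# Oblique bases beat orthonormal bases for the sparsest approximation of isotropic data at high and low accuracy

Claude

*Autonomous unpublished manuscript*

**AMS class:** 41A25, 41A46, 41A63, 52C35, 60D05.

**Abstract.** We study the smallest number of non-zero coefficients needed to approximate a datum, uniformly distributed in a Euclidean ball of $\mathbb R^N$, within a given Euclidean tolerance. The dictionary is a basis, not necessarily orthogonal. In this setting, the constants by which Malgouyres and Nikolova measure average performance are the same for all bases.

We show that orthonormal bases are nevertheless not optimal in large dimension. For every sufficiently small relative tolerance, and for every relative tolerance sufficiently close to one, we construct bases that use on average $cN$ fewer coefficients than any orthonormal basis. The constant $c>0$ is small and depends on the tolerance. For small tolerances and $N\to\infty$, the best basis multiplies the mean number of zero coefficients by a factor between $1+10^{-5}$ and $1.63$. We also show that repeating a nearly orthonormal block of fixed size gives no such gain. Intermediate tolerances are left open.

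## 1 Introduction

### 1.1 The problem under consideration

Let $\Psi=(\psi_1,\dots,\psi_N)$ be a basis of $\mathbb R^N$ and let $\|\cdot\|$ be the Euclidean norm. The sparsest approximation of a datum $d$ with tolerance $\tau$ solves

$$(\mathcal P_d):\qquad \text{minimize }\ \#\{i:\lambda_i\ne0\}\quad\text{subject to}\quad\Big\|\sum_i\lambda_i\psi_i-d\Big\|\le\tau .$$

We take $d$ uniform in the Euclidean ball of radius $\theta$ and put $\varepsilon=\tau/\theta\in(0,1)$. The performance of $\Psi$ is the mean proportion of zero coefficients,

$$\zeta(\Psi,\varepsilon)=1-\frac1N\,\mathbb E\big(\operatorname{val}(\mathcal P_d)\big),$$

where $\operatorname{val}(\mathcal P_d)$ is the value of the minimum.

Malgouyres and Nikolova [4] study this model for general dictionaries and norms. For a fixed dictionary and $\varepsilon\to0$, they find that $\mathbb P(\operatorname{val}(\mathcal P_d)\le K)$ behaves like $\overline C_K\,\varepsilon^{N-K}$, up to normalization. They recommend dictionaries with large constants $\overline C_K$. For Euclidean norms, $\overline C_K$ depends on the dictionary only through the number of $K$-dimensional subspaces it spans [4, Section 7]. This number is $\binom NK$ for every basis.

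The criterion therefore cannot tell how much is gained by choosing the basis well. The data have no preferred direction and there is no redundancy, so one may expect orthonormal bases to be the best. We test this expectation for fixed $\varepsilon$ and $N\to\infty$.

### 1.2 Our contribution

Define $s=s(\varepsilon)>0$ and $\zeta_\perp(\varepsilon)$ by

$$\mathbb E\big(\gamma^2\,\mathbf 1_{|\gamma|\le s}\big)=\varepsilon^2,\qquad \zeta_\perp(\varepsilon)=\mathbb P(|\gamma|\le s),\tag{1}$$

where $\gamma$ is a standard normal variable. For orthonormal bases, $\zeta(\Psi,\varepsilon)\to\zeta_\perp(\varepsilon)$ as $N\to\infty$ (Remark 1). Expanding (1) near $s=0$ gives

$$\zeta_\perp(\varepsilon)\sim(6/\pi)^{1/3}\varepsilon^{2/3}\qquad\text{as }\varepsilon\to0.\tag{2}$$

Our results, all in the limit $N\to\infty$, are the following.

- For every sufficiently small $\varepsilon$, some bases reach at least $(1+10^{-5})\,\zeta_\perp(\varepsilon)$ (Theorem 1). They are built from the lines of the trihexagonal tiling of the plane. The factor is small, but it does not tend to one as $\varepsilon\to0$.
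- For every $\varepsilon$ sufficiently close to $1$, some bases reach strictly more than $\zeta_\perp(\varepsilon)$ (Theorem 2). They are built from groups of nearly parallel, equiangular vectors.
- For every $\varepsilon$, no sequence of bases exceeds $(3e)^{1/3}\varepsilon^{2/3}$ (Theorem 3). For small $\varepsilon$, this is less than $1.63\,\zeta_\perp(\varepsilon)$.
- Fix $\varepsilon$ and a block size. Repeating a block that is close enough to orthonormal, without being orthogonal, gives strictly less than $\zeta_\perp(\varepsilon)$ (Theorem 4).

Thus bases with identical constants $\overline C_K$ lie on both sides of the orthonormal performance, and restricting the theory to orthonormal bases misses the optimum.

### 1.3 Relation to other evaluations of performance

The upper bound of [4] adds the measures of the neighbourhoods of all subspaces spanned by the dictionary. The same union bound underlies the universal bounds of Akçakaya and Tarokh [1] and of Mulayoff and Michaeli [6]. For a basis, letting $N\to\infty$ and then $\varepsilon\to0$, it bounds $\zeta$ by $(e+o(1))\varepsilon^{2/3}$. Theorem 3 lowers the constant from $2.718\ldots$ to $2.012\ldots$, and Theorem 1 shows that it cannot be lowered to the orthonormal value. The constructions in [6] improve on orthonormal bases by adding vectors, whereas ours add none.

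The closest earlier comparisons of bases that we know concern the two extreme sparsities, for Gaussian data. With one non-zero coefficient, orthonormal bases are optimal by Šidák's inequality [8]. With one zero coefficient, the error is the least modulus of $N$ correlated standard normal variables. An example of van Handel, reported by Litvak and Tikhomirov [3], shows that independent variables need not minimize the mean square of such a minimum. That example does not decide the proportional regime, because an orthonormal basis of a large space can distribute its zeros unevenly among small blocks.

The question of Mallat and Zeitouni [5], studied in [3], compares orthonormal bases with one another for anisotropic data. For our data, all orthonormal bases are equivalent.

We borrow two general ideas. Estimating an error by the second moment of the cells of a periodic tiling is standard in lattice quantization [2]. The use of Euler characteristics in inclusion–exclusion identities goes back at least to Naiman and Wynn [7].

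### 1.4 Notations

We write $g$ for a standard Gaussian vector of the relevant dimension, $\varphi_0=(2\pi)^{-1/2}$, and $x_+=\max(x,0)$.

A *block* is a basis $\Psi$ of some $\mathbb R^n$. We denote by $z_\Psi(y)$ the number of zero coordinates of $y$ in this basis. For $J\subset\{1,\dots,n\}$, $P_J$ is the orthogonal projection onto $\operatorname{span}(\psi_j)_{j\in J}$.

The basis $\Psi^{(N)}$ of $\mathbb R^N$ consists of $\lfloor N/n\rfloor$ copies of $\Psi$ in mutually orthogonal subspaces, together with an orthonormal basis of the orthogonal complement.

## 2 Measuring the performance of bases made of blocks

### 2.1 Preliminary results

A block $\Psi$ of $\mathbb R^n$ *achieves* the pair $(\mu,D)$ if some measurable map $q:\mathbb R^n\to\mathbb R^n$ satisfies

$$\mathbb E\,z_\Psi(q(g))\ge n\mu,\qquad \mathbb E\|g-q(g)\|^2\le nD .$$

An orthogonal sum of blocks achieves the average of their pairs, weighted by dimension.

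By thresholding at level $t$, the one-dimensional block achieves $\big(\mathbb P(|\gamma|\le t),\,\mathbb E(\gamma^2\mathbf 1_{|\gamma|\le t})\big)$. These pairs form a smooth curve $\mu=m(D)$, $0<D<1$, with

$$m(\varepsilon^2)=\zeta_\perp(\varepsilon),\qquad m'(\varepsilon^2)=s(\varepsilon)^{-2}.$$

For $s>0$, define the *advantage* of $\Psi$ by

$$A_s(\Psi)=\mathbb E\max_J\big(\|P_Jg\|^2-s^2\#J\big)-n\,\mathbb E(\gamma^2-s^2)_+ .\tag{3}$$

It vanishes for orthonormal blocks.

**Proposition 1.** *Let $\Psi$ be a block of $\mathbb R^n$, let $\varepsilon\in(0,1)$ and let $s=s(\varepsilon)$.*

*(i) If $\Psi$ achieves $(\mu,D)$ with $D<\varepsilon^2$, then $\liminf_N\zeta(\Psi^{(N)},\varepsilon)\ge\mu$.*

*(ii) We have $\limsup_N\zeta(\Psi^{(N)},\varepsilon)\le\zeta_\perp(\varepsilon)+A_s(\Psi)/(ns^2)$.*

*(iii) If $A_s(\Psi)>0$, then some orthogonal sum $\Phi$ of copies of $\Psi$ and one-dimensional blocks satisfies $\liminf_N\zeta(\Phi^{(N)},\varepsilon)>\zeta_\perp(\varepsilon)$.*

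**Remark 1.** Assertions (i) and (ii) with $n=1$ show that the performance of the canonical basis tends to $\zeta_\perp(\varepsilon)$. By rotation invariance, the same holds for all orthonormal bases.

*Proof.* Write $d=\theta\rho\,g/\|g\|$, where $\rho^N$ is uniform on $[0,1]$ and independent of $g$. By homogeneity,

$$N-\operatorname{val}(\mathcal P_d)=\max\big\{z_{\Psi^{(N)}}(y):\ \|g-y\|^2\le\varepsilon^2\|g\|^2/\rho^2\big\}.\tag{4}$$

Moreover, $\|g\|^2/(N\rho^2)\to1$ in probability. The proportion of zeros lies in $[0,1]$, so asymptotic bounds in probability pass to its expectation.

*Assertion (i).* Apply $q$ in each block and leave the other coordinates unchanged. By the law of large numbers, with probability tending to one, the resulting point is admissible in (4) and has at least $(\mu-o(1))N$ zeros.

*Assertion (ii).* For $x\in\mathbb R^n$, put

$$Z(x)=\max_y\big(s^2z_\Psi(y)-\|x-y\|^2\big)=s^2n-\|x\|^2+\max_J\big(\|P_Jx\|^2-s^2\#J\big).$$

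Since $s^2-1+\mathbb E(\gamma^2-s^2)_+=\mathbb E(s^2-\gamma^2)_+$, equation (1) gives

$$\mathbb EZ(g)=n\big(s^2\zeta_\perp(\varepsilon)-\varepsilon^2\big)+A_s(\Psi).\tag{5}$$

Let $g^{(k)}$ be the component of $g\in\mathbb R^N$ in the $k$-th block. Every $y$ admissible in (4) satisfies

$$s^2z_{\Psi^{(N)}}(y)\le\sum_kZ(g^{(k)})+ns^2+\varepsilon^2\|g\|^2/\rho^2 .$$

The law of large numbers and (5) give the claim.

*Assertion (iii).* Let $q(x)$ be a maximizer in the definition of $Z(x)$. By (5), $\Psi$ achieves a pair with $s^2\mu-D>s^2\zeta_\perp(\varepsilon)-\varepsilon^2$.

Give a small rational proportion $t$ of the dimensions to copies of $\Psi$. Threshold the others with mean squared error $D_t=(\varepsilon^2-tD)/(1-t)$. The resulting block achieves

$$\big(t\mu+(1-t)m(D_t),\ \varepsilon^2\big).$$

At $t=0$, the first entry equals $\zeta_\perp(\varepsilon)$ and has derivative

$$\mu-\zeta_\perp(\varepsilon)+(\varepsilon^2-D)/s^2>0.$$

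Fix a small $t>0$, decrease $D_t$ slightly, and apply (i). ∎

### 2.2 Bases built from lines in the plane

The coordinates of a basis vanish on independent hyperplanes through the origin. We now show that affine lines in a plane, however numerous, can be used in their place.

Given a family of lines, a *rule* assigns measurably to each $x\in\mathbb R^2$ a set $S(x)$ and a point $q(x)$. The set $S(x)$ is empty, or consists of one line, or of two non-parallel lines. The point $q(x)$ lies on every line of $S(x)$.

**Proposition 2.** *Consider $n$ lines of $\mathbb R^2$, not all parallel, and a rule for them. Put*

$$\mu=\frac1n\,\mathbb E\,\#S(g),\qquad D=\frac1n\,\mathbb E\|g-q(g)\|^2 ,$$

*and assume $D<\infty$. For all $\mu'<\mu$ and $D'>D$, some block achieves $(\mu',D')$.*

*Proof.* Write the lines as $(Ux)_j=c_j$, where $U$ is an $n\times2$ matrix of rank two. Complete $U$ to an invertible matrix $(U\ \ V)$. Let $r\ge1$ and $0<\delta<1$.

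Write the points of $\mathbb R^{1+rn}$ as $\big(x_0,(x_k,x_k')_{k\le r}\big)$, with $x_0\in\mathbb R$, $x_k\in\mathbb R^2$ and $x'_k\in\mathbb R^{n-2}$. The linear map sending such a point to

$$\big(x_0,\ (Ux_k+\delta Vx'_k-x_0c)_{k\le r}\big)$$

is block triangular and invertible. Hence it is the coordinate map of a basis.

We approximate a point as follows. Replace $x_0$ by $1$, keep each $x'_k$, and replace $x_k$ by $q(x_k)+\delta\xi_k$. Here $\xi_k$ is the shortest solution of

$$(U\xi_k)_j=-(Vx'_k)_j,\qquad j\in S(x_k).$$

These equations are independent, so $\|\xi_k\|\le C\|x'_k\|$ with $C$ depending only on $U$ and $V$.

The approximation has at least $\sum_k\#S(x_k)$ zero coordinates. For a Gaussian point, it therefore has at least $rn\mu$ zeros on average. Its mean squared error is at most $2+rn(D+O(\delta))$, where the term $2$ comes from $x_0$. Take $\delta$ small and $r$ large. ∎

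## 3 Three families of lines do better together than apart

Let $u_1,u_2,u_3$ be unit vectors of $\mathbb R^2$ with sum zero, and let $h=13/4$. The $i$-th *family* consists of the lines

$$\langle u_i,x\rangle\in h\big(\mathbb Z+\tfrac12\big).$$

**Proposition 3.** *For any $k$ of the three families, $k=1,2,3$, there is a periodic rule that moves every point by at most $2$ and has the following property. If $a_k$ and $b_k$ are the spatial means of $\#S(x)$ and $\|x-q(x)\|^2$, then*

$$a_k-b_k=\frac{4k}{3h}+e_k,\qquad e_1=0,\quad e_2>-0.00882,\quad e_3>0.01616 .$$

**Remark 2.** Two families lose something by being oblique to each other, while three families gain. We shall use that $e_2+e_3>0$.

*Proof.* In each rule below, $q(x)$ is the point nearest to $x$ on the intersection of the selected lines. If no line is selected, $q(x)=x$.

*One family.* Select the nearest line if its distance is at most $1$. Then

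$$a_1-b_1=\frac1h\int_{-1}^1(1-t^2)\,dt=\frac4{3h}.$$

*Two families.* Place the origin at a crossing, and let $t_1,t_2$ be the signed distances to the two lines through it. The translates of the cell $\{|t_1|,|t_2|\le h/2\}$ tile the plane, and this cell has area $2h^2/\sqrt3$.

In the cell, select the subset of these two lines that maximizes $\#S-\|x-q\|^2$. The four possible values are

$$0,\qquad f_1=1-t_1^2,\qquad f_2=1-t_2^2,\qquad f_{12}=2-\|x\|^2 .$$

Thus $e_2$ is the mean over the cell of

$$\Delta=\max(0,f_1,f_2,f_{12})-(f_1)_+-(f_2)_+ .$$

If $|t_i|>h/2>\sqrt2$, then $f_i$ and $f_{12}$ are negative and $\Delta=0$. We may therefore integrate $\Delta$ over the whole plane. We have

$$\Delta=\sum_{i=1}^2\big[\max(0,f_i,f_{12})-(f_i)_+\big]-(f_{12})_+-B,\qquad B=\big(\min(f_1,f_2)-(f_{12})_+\big)_+ .$$

The two brackets and $(f_{12})_+$ have compact support. Their integrals do not depend on the angle between the lines. For perpendicular lines, $f_{12}=f_1+f_2$ and $\Delta=B=0$. Hence $\int\Delta=-\int B$ for our lines too.

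Consider a ray from the origin, and let $\phi$ be its angle with the farther line. The function $B$ vanishes on the ray unless $\phi<\pi/4$. The remaining rays form four sectors, in each of which $\phi$ runs over $[\pi/6,\pi/4)$.

On such a ray, the graph of $B$ as a function of $\|x\|^2$ is a triangle with base $[\cos^{-2}\phi,\ \sin^{-2}\phi]$ and height $\cos2\phi$. Its area is $2\cot^22\phi$. Consequently

$$\int B=4\int_{\pi/6}^{\pi/4}\cot^22\phi\,d\phi=\frac2{\sqrt3}-\frac\pi3,$$

and

$$e_2=-\frac1{h^2}\Big(1-\frac{\pi}{2\sqrt3}\Big)=-0.008814\ldots$$

*Three families.* The lines cut the plane into regular hexagons and equilateral triangles of side $h/\sqrt3$. Each crossing touches two opposite hexagons and two opposite triangles. Their four centres span a rhombus centred at the crossing, with half-diagonals $h/\sqrt3$ and $h/3$. These rhombi tile the plane.

In a rhombus, write the absolute value of the coordinate along the long diagonal as $(1-w)h/\sqrt3$. For a uniform point, $w$ has density $2w$ on $[0,1]$. Given $w$, the other coordinate is uniform on $[-wh/3,wh/3]$.

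Select the two lines through the centre if $w\ge1/4$, and no line otherwise. Then

$$a_3=2\int_{1/4}^12w\,dw=\frac{15}8,\qquad b_3=h^2\int_{1/4}^12w\Big(\frac{(1-w)^2}3+\frac{w^2}{27}\Big)dw=\frac{137}{2304}h^2 .$$

It follows that

$$e_3=\frac{15}8-\frac{23153}{36864}-\frac{16}{13}=0.016165\ldots\qquad∎$$

## 4 Bases yielding sparser solutions at high accuracy

A line far from the origin is rarely close to a Gaussian point. We therefore keep only the lines in three thin strips. The loss caused by the width of the strips is of second order, while the gain from their intersection is of first order.

**Theorem 1.** *There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, some block $\Psi$ satisfies*

$$\liminf_{N\to\infty}\zeta(\Psi^{(N)},\varepsilon)\ge(1+10^{-5})\,\zeta_\perp(\varepsilon).$$

**Remark 3.** The block depends on $\varepsilon$ but not on $N$. For fixed $\varepsilon$, the condition number of $\Psi^{(N)}$ is thus bounded in $N$, although it is large. The approximation giving the bound is computed block by block, in $O(N)$ operations.

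*Proof. The lines and the rule.* Let $\eta=1/100$, let $L$ be a large integer, and put $\sigma=\eta/(hL)$. Consider the $n=6L$ lines

$$\langle u_i,x\rangle=\sigma h\big(j+\tfrac12\big),\qquad i=1,2,3,\quad -L\le j<L .$$

For each $i$, these are the lines of the $i$-th family, scaled by $\sigma$, that lie in the strip $|\langle u_i,x\rangle|\le\eta$. Let $\Omega_k$ be the set of points in exactly $k$ strips, and let $p_k=\mathbb P(g\in\Omega_k)$.

Suppose that $x\in\Omega_k$, $k\ge1$, is farther than $2\sigma$ from the boundaries of the strips. Apply to $x$ the rule of Proposition 3 for the corresponding $k$ families, scaled by $\sigma$. The selected lines then belong to our finite set. At all other points, select no line and put $q(x)=x$.

As $\sigma\to0$, the integral of a bounded periodic function of $x/\sigma$ against a fixed integrable function tends to the product of the mean of the first and the integral of the second. The probability of the boundary zone tends to zero. Since $n=6\eta/(h\sigma)$, the quantities in Proposition 2 satisfy, as $L\to\infty$,

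$$\mu_L\sim a\sigma,\qquad D_L\sim b\sigma^3,\qquad\text{where}\quad a=\frac h{6\eta}\sum_{k=1}^3a_kp_k,\quad b=\frac h{6\eta}\sum_{k=1}^3b_kp_k .\tag{6}$$

*Lower bound for $a-b$.* First,

$$\sum_kk\,p_k=3\,\mathbb P(|\gamma|\le\eta)\ge6\eta\varphi_0\Big(1-\frac{\eta^2}6\Big).$$

The set $\Omega_3$ is a regular hexagon of area $2\sqrt3\,\eta^2$, on which $\|x\|^2\le4\eta^2/3$. Two strips meet in a rhombus of area $8\eta^2/\sqrt3$. Hence $\Omega_2$ has area $3(8/\sqrt3-2\sqrt3)\eta^2=2\sqrt3\,\eta^2$. Therefore

$$p_3\ge2\sqrt3\,\eta^2\varphi_0^2(1-\eta^2),\qquad p_2\le2\sqrt3\,\eta^2\varphi_0^2 .$$

By Proposition 3, $e_2p_2+e_3p_3\ge0.0073\cdot2\sqrt3\,\eta^2\varphi_0^2$. Using $\sqrt3\,h\varphi_0/4>0.56$, we obtain

$$a-b\ \ge\ \frac43\varphi_0\Big(1-\frac{\eta^2}6+0.0073\,\frac{\sqrt3\,h\varphi_0}4\,\eta\Big)\ >\ \frac43\varphi_0\,(1+2\cdot10^{-5}).$$

*Conclusion.* Apply the inequality of arithmetic and geometric means to $a=\frac{a-b}2+\frac{a-b}2+b$. This gives

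$$\frac a{b^{1/3}}\ge3\Big(\frac{a-b}2\Big)^{2/3}>\Big(\frac6\pi\Big)^{1/3}(1+1.3\cdot10^{-5}).\tag{7}$$

By (6), $D_L\to0$ and $D_{L+1}/D_L\to1$. We can thus choose $L=L(\varepsilon)$ with $D_L<\varepsilon^2$ and $D_L\sim\varepsilon^2$ as $\varepsilon\to0$. Then $\mu_L\sim ab^{-1/3}\varepsilon^{2/3}$.

By (2) and (7), $\mu_L>(1+10^{-5})\zeta_\perp(\varepsilon)$ for small $\varepsilon$. Proposition 2 and Proposition 1(i) complete the proof. ∎

## 5 Bases yielding sparser solutions at low accuracy

The second construction uses nearly parallel vectors. Any non-empty subset of them captures their common direction almost perfectly. In exchange, the coefficients of the rest of the approximation must sum to zero. The two effects cancel at leading order, and the next lemma gives the sign of what remains.

**Lemma 1.** *Let $(T_k)_{k\ge1}$ and $(T'_k)_{k\ge1}$ be the arrival times of two independent Poisson processes of rate one. As $\nu\to\infty$,*

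$$\mathbb E\max_{k\ge1}\sum_{i=1}^k\log\frac{\nu^2}{T_iT'_i}=2\nu-\frac12+\frac1{16\nu}+O(\nu^{-2}).$$

*Proof.* The summands decrease with $i$. The maximum therefore equals

$$\sum_{k\ge1}\Big(\log\frac{\nu^2}{T_kT'_k}\Big)_+-\Big(\log\frac{T_1T'_1}{\nu^2}\Big)_+ .$$

The last term has mean at most $\mathbb E(T_1T_1')/\nu^2=\nu^{-2}$. Let $\Lambda(\nu)$ be the mean of the series.

For $1/2<\operatorname{Re}z<1$, Gauss's formula for ${}_2F_1(1-z,1-z;1;1)$ gives

$$\sum_{k\ge1}\mathbb E(T_kT'_k)^{-z}=\sum_{k\ge1}\frac{\Gamma(k-z)^2}{\Gamma(k)^2}=\frac{\Gamma(1-z)^2\,\Gamma(2z-1)}{\Gamma(z)^2}.$$

We combine this with the identity $(\log x)_+=\frac1{2\pi i}\int_{\operatorname{Re}z=3/4}x^zz^{-2}\,dz$. The series converges at $z=3/4$ and $|z|^{-2}$ is integrable on the line, so Fubini's theorem yields

$$\Lambda(\nu)=\frac1{2\pi i}\int_{\operatorname{Re}z=3/4}\nu^{2z}\,\frac{\Gamma(1-z)^2\,\Gamma(2z-1)}{\Gamma(1+z)^2}\,dz .$$

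By Stirling's formula, the integrand decays exponentially in vertical strips. Move the contour to $\operatorname{Re}z=-1$, where the integrand has no pole and the integral is $O(\nu^{-2})$. The poles crossed are $z=\frac12$, $0$ and $-\frac12$. Their residues are $2\nu$, $-\frac12$ and $\frac1{16\nu}$. ∎

**Theorem 2.** *There is $\varepsilon_1<1$ such that, for every $\varepsilon\in(\varepsilon_1,1)$, some block $\Phi$ satisfies*

$$\liminf_{N\to\infty}\zeta(\Phi^{(N)},\varepsilon)>\zeta_\perp(\varepsilon).$$

*One can take for $\Phi$ an orthogonal sum of one-dimensional blocks and copies of one equiangular basis.*

*Proof.* We have $s(\varepsilon)\to\infty$ as $\varepsilon\to1$. By Proposition 1(iii), it suffices to find, for every large $s$, an equiangular block with $A_s>0$.

By Lemma 1 and monotone convergence, we can fix $\nu$ and $k_0$ such that

$$V=\max_{1\le k\le k_0}\sum_{i=1}^k\log\frac{\nu^2}{T_iT_i'}\qquad\text{satisfies}\qquad1+2\,\mathbb EV>4\nu .\tag{8}$$

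Put $Q(x)=\mathbb P(\gamma>x)$ and $n=\lceil\nu/Q(s)\rceil$. From $Q(x)\sim\varphi_0e^{-x^2/2}/x$ we get

$$n\,\mathbb E(\gamma^2-s^2)_+=4n\int_s^\infty xQ(x)\,dx\longrightarrow4\nu\qquad\text{as }s\to\infty.\tag{9}$$

*The block.* Let $\Psi_R$ consist of the vectors $\mathbf e_j+R\mathbf 1$ of $\mathbb R^n$. Here $(\mathbf e_j)$ is the canonical basis, $\mathbf 1=(1,\dots,1)$ and $R>0$.

For $J\ne\emptyset$, the span of the vectors indexed by $J$ is the orthogonal sum of two spaces. One consists of the vectors supported in $J$ with sum zero. The other is the line directed by $\mathbf 1+\mathbf 1_J/(R\,\#J)$.

As $R\to\infty$, the maximum in (3) therefore tends to

$$Y_s=\bigg(\frac{\langle g,\mathbf 1\rangle^2}n+\max_{J\ne\emptyset}\Big[\sum_{j\in J}(g_j^2-s^2)-\frac1{\#J}\Big(\sum_{j\in J}g_j\Big)^2\Big]\bigg)_+ .\tag{10}$$

This convergence is dominated by $\|g\|^2$.

*The limit $s\to\infty$.* Let $X_1>X_2>\cdots$ be the ordered coordinates of $g$, and let $X'_1>X'_2>\cdots$ be those of $-g$. The variables $Q(g_j)$ are independent and uniform on $[0,1]$. The Poisson limit for their extreme values gives

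$$\big(nQ(X_i),\,nQ(X_i')\big)_{i\le k_0}\longrightarrow(T_i,T'_i)_{i\le k_0}\qquad\text{in law}.$$

By the asymptotic formula for $Q$, the differences $X_i-s$ and $X_i'-s$ tend to zero in probability. Moreover, jointly in law,

$$X_i^2-s^2\to2\log(\nu/T_i),\qquad X_i'^2-s^2\to2\log(\nu/T_i').$$

In (10), keep only the sets $J$ formed by the $k$ largest and the $k$ smallest coordinates, for $1\le k\le k_0$. For these sets, $\sum_{j\in J}g_j\to0$ in probability. Hence $Y_s\ge(\chi_s+W_s)_+$, where $\chi_s$ has the law of $\gamma^2$ and $W_s\to2V$ in law.

Every sequence of values $s\to\infty$ has a subsequence along which the pair $(\chi_s,W_s)$ converges in law. Fatou's lemma and (8) then give

$$\liminf_{s\to\infty}\mathbb EY_s\ge1+2\,\mathbb EV>4\nu .$$

Comparing with (9), we see that for every large $s$ there is an $R$ with $A_s(\Psi_R)>0$. ∎

## 6 A bound valid for all bases

We now limit the gain that any basis can provide. The union bound counts the possible sets of zeros. We apply such a count to subsets of every size of the optimal set of zeros.

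**Theorem 3.** *Let $\Psi$ be any basis of $\mathbb R^N$ and let $1\le k\le N$. Let $\delta_k(x)$ be the distance from $x$ to $\{y:z_\Psi(y)\ge k\}$. Then*

$$\mathbb E\,\delta_k(g)^2\ge\frac{k^3}{3eN^2}.\tag{11}$$

*Consequently, for every $\varepsilon\in(0,1)$,*

$$\limsup_{N\to\infty}\ \sup_\Psi\ \zeta(\Psi,\varepsilon)\le(3e)^{1/3}\varepsilon^{2/3}.\tag{12}$$

**Remark 4.** By (2), the ratio of this bound to $\zeta_\perp(\varepsilon)$ tends to $(\pi e/2)^{1/3}<1.63$ as $\varepsilon\to0$.

*Proof.* Let $(\psi_j^*)$ be the dual basis. The distance from $g$ to the vectors whose coordinates vanish on a set $S$ is the norm of the projection of $g$ onto $\operatorname{span}(\psi_j^*)_{j\in S}$.

Choose a set $S$ of size $k$ minimizing this distance, and list it in a uniformly random order $j_1,\dots,j_k$. Apply the Gram–Schmidt process to $\psi^*_{j_1},\dots,\psi^*_{j_k}$. Let $\xi_1,\dots,\xi_k$ be the inner products of $g$ with the resulting orthonormal vectors. With $v_i=\mathbb E\xi_i^2$, we have $\mathbb E\delta_k(g)^2=\sum_iv_i$.

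Fix $t\le k$. There are at most $N^t$ possible lists $(j_1,\dots,j_t)$. Given $g$, each has probability at most $\prod_{i\le t}(k-i+1)^{-1}$. For a fixed list, the corresponding $t$ inner products are independent standard normal variables. Summing over the lists shows that $(\xi_1,\dots,\xi_t)$ has a density bounded by

$$\prod_{i\le t}\frac{N}{(k-i+1)\sqrt{2\pi}} .$$

Its differential entropy is at least minus the logarithm of this bound. The entropy is also at most $\frac12\sum_{i\le t}\log(2\pi ev_i)$. Putting $\alpha_i=(k-i+1)^2/(eN^2)$, we obtain

$$\sum_{i\le t}\log(v_i/\alpha_i)\ge0\qquad\text{for all }t\le k .$$

The $\alpha_i$ are positive and decreasing. The inequality $x-1\ge\log x$ and summation by parts give

$$\sum_i(v_i-\alpha_i)\ge\sum_i\alpha_i\log(v_i/\alpha_i)\ge0 .$$

Since $\sum_i\alpha_i\ge k^3/(3eN^2)$, this proves (11).

For (12), we may assume $3e\varepsilon^2<1$. Take $(3e\varepsilon^2)^{1/3}<\mu<1$ and $k=\lceil\mu N\rceil$. The function $\delta_k$ is $1$-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}\delta_k(g)\le1$. By (11),

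$$\big(\mathbb E\delta_k(g)\big)^2\ge\frac{\mu^3N}{3e}-1.$$

As in (4), the event $N-\operatorname{val}(\mathcal P_d)\ge k$ is the event $\delta_k(g)\le\varepsilon\|g\|/\rho$. By Chebyshev's inequality, its probability tends to zero uniformly in $\Psi$. The left side of (12) is thus at most $\mu$, and we let $\mu$ decrease to $(3e\varepsilon^2)^{1/3}$. ∎

## 7 Nearly orthonormal blocks do not help

Both constructions use blocks that are far from orthonormal. An exact identity explains why small perturbations fail.

A *chain* is a non-empty family of subsets of $\{1,\dots,n\}$ that is totally ordered by inclusion. For a real function $f$ on these subsets, put

$$\mathcal X(f)=\sum_{\mathcal C\text{ chain}}(-1)^{\#\mathcal C-1}\min_{J\in\mathcal C}f(J),\qquad \mathcal R(f)=\max f-\mathcal X(f).$$

**Lemma 2.** *(i) If $f(J\cup\{j\})\ge f(J)$ for all $J$, then $\mathcal R(f)$ is unchanged by restricting $f$ to the sets containing $j$. If the reverse inequality holds for all $J$, one may restrict to the sets not containing $j$.*

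*(ii) For $n\le1$, $\mathcal R(f)=0$. For $n=2$,*

$$\mathcal R(f)=-\Big(\min\big(f(\{1\}),f(\{2\})\big)-\max\big(f(\emptyset),f(\{1,2\})\big)\Big)_+ .$$

*(iii) For every block $\Psi$, the function $f(J)=\|P_Jg\|^2-s^2\#J$ satisfies $A_s(\Psi)=\mathbb E\,\mathcal R(f)$.*

*Proof. Assertion (i).* The maximum is clearly unchanged. In the first case, consider a chain with a member not containing $j$, and let $J$ be the largest such member. Inserting or deleting $J\cup\{j\}$ is an involution on these chains. It preserves the minimum and reverses the sign, so their contributions cancel. The second case follows by taking complements.

*Assertion (ii).* The case $n\le1$ is immediate. For $n=2$, count with signs the chains contained in $\{J:f(J)>t\}$. The count is $0$ if this family is empty, $2$ if it is $\{\{1\},\{2\}\}$, and $1$ otherwise. Integration in $t$ gives the formula.

*Assertion (iii).* Along a chain, the increments of $\|P_Jg\|^2$ are independent chi-square variables. Their degrees of freedom are the increments of $\#J$. Hence $\mathbb E\mathcal X(f)$ does not depend on the block. For an orthonormal block, (i) applies to every index, so $\mathcal X(f)=\max f$. The mean of this maximum is $n\,\mathbb E(\gamma^2-s^2)_+$. ∎

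**Theorem 4.** *Fix $n\ge2$ and $\varepsilon\in(0,1)$. There are $c,w_0>0$ with the following property. If $\Psi$ is a block of unit vectors of $\mathbb R^n$ and $w=\max_{i\ne j}|\langle\psi_i,\psi_j\rangle|\le w_0$, then*

$$\limsup_{N\to\infty}\zeta(\Psi^{(N)},\varepsilon)\le\zeta_\perp(\varepsilon)-cw^3 .$$

**Remark 5.** For $n=2$, Lemma 2 gives $A_s(\Psi)\le0$ for every block. Repeating a two-dimensional block therefore never beats $\zeta_\perp(\varepsilon)$.

*Proof.* Let $s=s(\varepsilon)$. All constants below depend only on $n$ and $s$, and $w$ is small. By Proposition 1(ii) and Lemma 2(iii), it suffices to bound $\mathbb E\mathcal R(f)$ by a negative multiple of $w^3$.

Put $x_j=\langle g,\psi_j\rangle$, and let $H$ be the Gram matrix of $\Psi$. The density of $x$ lies between positive multiples of $e^{-\|x\|^2}$ and $e^{-\|x\|^2/4}$. Since $\|P_Jg\|^2=x_J^\top H_{JJ}^{-1}x_J$, we have

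$$\big|f(J\cup\{j\})-f(J)-(x_j^2-s^2)\big|\le Cw\|x\|^2\qquad\text{for }j\notin J.$$

Call $j$ *undecided* if $|x_j^2-s^2|\le Cw\|x\|^2$. Lemma 2(i) eliminates all other indices.

*Positive part.* If at most two indices are undecided, Lemma 2(ii) gives $\mathcal R(f)\le0$.

In general, the restricted function has oscillation $O(w\|x\|^2)$. Adding a constant to $f$ does not change $\mathcal R(f)$, because $\mathcal X(1)=1$ by Lemma 2(i). Hence $|\mathcal R(f)|=O(w\|x\|^2)$.

Within the ball $\|x\|\le r$, the points with at least three undecided indices have volume $O(w^3r^{n+3})$. Summing over shells against the Gaussian bound on the density gives $\mathbb E\,\mathcal R(f)_+=O(w^4)$.

*Negative part.* We may assume $|H_{12}|=w>0$. Consider the event

$$H_{12}x_1x_2>0,\qquad x_i^2-s^2\in\Big[\frac{ws^2}4,\frac{ws^2}2\Big]\ \ (i=1,2),\qquad|x_j|\le\frac s2\ \ (j\ge3).$$

Its probability is at least a constant times $w^2$. On this event, Lemma 2(i) restricts $f$ to the subsets of $\{1,2\}$. Moreover,

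$$f(\{1,2\})=f(\{1\})+f(\{2\})-2H_{12}x_1x_2+O(w^2)\le-ws^2+O(w^2)<0 .$$

Lemma 2(ii) then gives $\mathcal R(f)\le-ws^2/4$. Altogether, $\mathbb E\mathcal R(f)\le-c'w^3+O(w^4)$ for some $c'>0$. ∎

## 8 Conclusion and perspectives

For Euclidean norms, the leading constants of [4] give every basis the same score. At fixed accuracy and in large dimension, bases differ by a positive proportion of their coefficients. Orthonormal blocks are locally optimal for each block size, but they are not globally optimal at either end of the accuracy range.

For small $\varepsilon$ and $N\to\infty$, the best proportion of zeros has order $\varepsilon^{2/3}$. Its constant is strictly larger than $(6/\pi)^{1/3}$ and at most $(3e)^{1/3}$. The gains proved here are too small to matter in compression, but they rule out any theorem asserting that orthonormal bases are optimal for this model at all accuracies.

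Several questions remain.

- We have not computed $\varepsilon_0$ and $\varepsilon_1$, and we do not know whether orthonormal bases are optimal for some intermediate $\varepsilon$.
- The best factor at high accuracy lies between $1+10^{-5}$ and $(\pi e/2)^{1/3}$. Arrangements of hyperplanes in higher dimension may improve the lower bound.
- Our blocks become ill conditioned as $\varepsilon\to0$. It would be useful to know how fast the condition number must grow to keep a fixed relative gain.
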